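# A Sharp Worst-Case Signal Threshold for the Broken Adaptive Ridge Procedure with General Contrasts

Claude

*Autonomous unpublished manuscript*

*Abstract:* The broken adaptive ridge (BAR) procedure decides which members of a prescribed family of linear contrasts of $p$ regression coefficients are zero. Its known oracle property requires the nonzero contrasts to be of larger order than $\sqrt p$ standard errors. We determine how far this requirement can be lowered for arbitrary families, assuming Gaussian errors, a design of full column rank, and $p\to\infty$. Started from least squares, BAR has the oracle property at $(1+\eta)\sqrt p/2$ standard errors, provided that the penalty is at least logarithmic in $p$ and the number of contrasts and is small enough to cause negligible bias. Conversely, for an orthogonal design, we construct an artificial family of polynomially many contrasts, only one of them nonzero. At every signal level below $(1-\eta)\sqrt p/2$ standard errors, with probability at least $1/2-o(1)$, no penalty level lets BAR recover the true pattern from the same start. Simple thresholding needs only order $\sqrt{\log p}$ standard errors on this family. For one nonzero contrast, we also find the worst-case boundary for penalties up to $p^2$.

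*Key words and phrases:* Lower bound, minimum signal strength, oracle property, reweighted $\ell_2$-penalization.

## 1. Introduction

Many structural assumptions in regression state that certain linear combinations of the coefficients vanish. Sparsity, piecewise constancy and piecewise linearity are all of this form. The generalized lasso (Tibshirani and Taylor, 2011) treats them together through an $\ell_1$-penalty on a family of contrasts. Dai, Chen and Li (2020) treat them by iterating a ridge regression in which each contrast is weighted by the inverse square of its current value. They prove that this *broken adaptive ridge* (BAR) estimator has the oracle property of Fan and Li (2001), with no restriction on the number or the geometry of the zero contrasts.

The price is a strong condition on the signal. Let $p$ be the dimension, $q$ the number of nonzero contrasts, $b_n$ the smallest of them in absolute value, and $\lambda_n$ the penalty level. Condition (A2) of Dai, Chen and Li (2020) includes

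$$\frac{\lambda_n}{p}\to\infty,\qquad \frac{\lambda_nq}{b_n^2\sqrt n}\to0,\qquad \frac{p}{nb_n^2}\to0. \tag{1.1}$$

Under Gaussian errors, least squares estimates polynomially many contrasts simultaneously to within $O(\sqrt{\log p})$ standard errors. One would therefore expect a finer analysis to replace $p$ by $\log p$ throughout (1.1).

The literature on coordinate contrasts supports this expectation. For an orthogonal design, Frommlet and Nuel (2016) show that the iteration is a thresholding rule. Dai *et al.* (2018) prove an oracle property for correlated designs, and Cubadda, Margaritella and Prifti (2026) obtain the usual sparse estimation rates for BAR fixed points in vector autoregressions. Negative results are known for related methods. Aravkin, Burke and He (2019) give deterministic failures of a reweighted algorithm for $\ell_1$-minimization, and Zhang, Wainwright and Jordan (2017) construct designs on which separable penalties have poor local minima. We know of no earlier result that decides whether the last condition in (1.1) is needed.

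In this study, we show that $p$ can be replaced by a logarithm in the first condition of (1.1), but not in the last. For an orthogonal design, unit contrasts and Gaussian errors of variance $\sigma^2$, the worst-case threshold is

$$b_n=\frac\sigma2\sqrt{\frac pn}.$$

First, we prove the oracle property above this level for every family, under conditions on the penalty and the initial value. Second, we construct one family on which BAR fails below this level with probability at least $1/2-o(1)$, for all penalty levels at once. The start is least squares or a mild ridge estimator. The family is built for the purpose, and contains many repeated and nearly parallel contrasts. It limits any theorem about general contrasts, but says nothing against the fused BAR in particular.

The source of $\sqrt p$ is an idea of Berk *et al.* (2013): a submodel chosen after looking at the noise can move an estimate by order $\sqrt p$ standard errors. They allow any selection rule. Our main task is to make the BAR iteration itself carry out such a selection, with contrasts fixed before the data are seen.

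Section 2 describes the procedure, and Section 3 states the results. Section 4 gives the construction, and Section 5 discusses its scope. The proofs follow in the Supplementary Material.

## 2. Broken adaptive ridge procedure

Let $\mathbf y=\mathbf X\boldsymbol\beta_0+\boldsymbol\varepsilon$, where $\mathbf X$ is $n\times p$ of rank $p$ and $\boldsymbol\varepsilon\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$. Let $\mathbf d_1,\dots,\mathbf d_K$ be nonzero, nonrandom vectors, with repetitions allowed. The first $q\ge1$ contrasts are *active*, meaning that $\mathbf d_k'\boldsymbol\beta_0\ne0$, and the others are *null*. The BAR iteration is $\hat{\boldsymbol\beta}^{(t+1)}=\mathbf g(\hat{\boldsymbol\beta}^{(t)})$, where

$$\mathbf g(\tilde{\boldsymbol\beta})=\arg\min_{\boldsymbol\beta}\ \|\mathbf y-\mathbf X\boldsymbol\beta\|^2+\lambda_n\sum_{k=1}^K\frac{(\mathbf d_k'\boldsymbol\beta)^2}{(\mathbf d_k'\tilde{\boldsymbol\beta})^2}. \tag{2.1}$$

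A term with zero denominator is read as the constraint $\mathbf d_k'\boldsymbol\beta=0$. We say that BAR *recovers the pattern* if the iterates converge to a limit $\hat{\boldsymbol\beta}$ at which exactly the null contrasts vanish. The oracle estimator $\hat{\boldsymbol\beta}^{\rm or}$ is least squares on the subspace $V$ on which all null contrasts vanish.

Define the standardized penalty and signal strength by

$$\lambda=\frac{\lambda_n}{\sigma^2},\qquad B=\min_{k\le q}\frac{|\mathbf d_k'\boldsymbol\beta_0|}{\sigma\{\mathbf d_k'(\mathbf X'\mathbf X)^{-1}\mathbf d_k\}^{1/2}}.$$

The change of variables $\boldsymbol\beta\mapsto(\mathbf X'\mathbf X)^{1/2}\boldsymbol\beta/\sigma$ gives the *canonical form*. Its loss is $\|\mathbf Y-\boldsymbol\beta\|^2$, its penalty level is $\lambda$, and

$$\mathbf Y=\boldsymbol\beta_0+\boldsymbol\epsilon,\qquad\boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\mathbf I_p).$$

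Rescaling a contrast does not change (2.1), so we may take $\|\mathbf d_k\|=1$. We write $z_k=\mathbf d_k'\boldsymbol\beta$ for the current values, and mark values at the next iterate by a superscript $+$.

## 3. Oracle properties and their limits

All limits are taken as $p\to\infty$, and $\eta\in(0,1)$ is fixed. Define

$$B^*(p,\lambda)=\max_{0\le v\le1}\left\{\sqrt{pv(1-v)}+2\sqrt{\lambda v}\right\}. \tag{3.1}$$

The maximizer $v^*$ lies in $[1/2,1)$, and $\max(\sqrt p/2,\,2\sqrt\lambda)\le B^*\le\sqrt p/2+2\sqrt\lambda$. The positive result uses two conditions:

(C1) $\lambda\ge16\log\max(K,p)$.

(C2) With probability tending to one, $\mathbf d_k'\hat{\boldsymbol\beta}^{(0)}/\mathbf d_k'\boldsymbol\beta_0\ge1/2$ for all $k\le q$.

Condition (C1) replaces $\lambda_n/p\to\infty$. Condition (C2) does not restrict the null contrasts at the start. Under the other assumptions of Theorem 1, it holds for least squares. When $\mathbf X'\mathbf X=n\mathbf I$, it also holds for the ridge start $(\mathbf X'\mathbf X+\xi\mathbf I)^{-1}\mathbf X'\mathbf y$ with $0\le\xi\le n/2$.

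**Lemma 1.** *In canonical form, $\mathbf g$ is continuous, and each step has the following properties.*

*(a) The quantities $\|\boldsymbol\beta^+\|^2$, $\|\mathbf Y-\boldsymbol\beta^+\|^2$ and $\lambda\sum_{z_k\neq0}(z_k^+/z_k)^2$ are at most $\|\mathbf Y\|^2$.*

*(b) If $z_1,\dots,z_q\neq0$, there is a symmetric matrix $\mathbf 0\preceq\mathbf A\preceq\mathbf I$, equal to the identity on $V$, such that*
$$\boldsymbol\beta^+=\mathbf A\Big(\mathbf Y-\lambda\sum_{k\le q}\mathbf d_kz_k^+/z_k^2\Big).$$
*In particular, if $q=1$, then $z_1^+=(\mathbf d_1'\mathbf A\mathbf Y)\,z_1^2/(z_1^2+\lambda\,\mathbf d_1'\mathbf A\mathbf d_1)$.*

*(c) For any such $\mathbf A$, any unit vector $\mathbf d$ and $v=\mathbf d'\mathbf A\mathbf d$, we have $|\mathbf d'\mathbf A\boldsymbol\epsilon|\le|\mathbf d'\boldsymbol\epsilon|+\sqrt{v(1-v)}\,\|\boldsymbol\epsilon\|$.*

**Remark 1.** The first term in (3.1) is the largest displacement allowed by (c). The second is the threshold of the scalar recursion in (b), as in Frommlet and Nuel (2016).

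**Theorem 1** (Upper bound). *Suppose that (C1) and (C2) hold.*

*(i) If $q=1$ and $B\ge(1+\eta)B^*(p,\lambda)$, then BAR recovers the pattern with probability tending to one.*

*(ii) If $B\ge(1+\eta)\sqrt p/2$ and $\lambda q/B\to0$, then BAR recovers the pattern with probability tending to one, and $\|\mathbf X(\hat{\boldsymbol\beta}-\hat{\boldsymbol\beta}^{\rm or})\|/\sigma\to0$ in probability.*

**Theorem 2** (Lower bound). *Let $\mathbf X'\mathbf X=n\mathbf I$, let BAR start from the ridge estimator, and let $\boldsymbol\beta_0$ be a positive multiple of the first coordinate vector. Let $\lambda_0=\lambda_0(p)\in[0,p^2]$. For all large $p$, there are two families of unit contrasts, each with $q=1$ and $K\le p^{418}$ and neither depending on $B$, with the following properties.*

*(i) For the first family, uniformly in $0<B\le(1-\eta)B^*(p,\lambda_0)$,*
$$P\{\text{BAR recovers the pattern for some positive }\lambda\ge\lambda_0\text{ and some }\xi\in[0,n/2]\}\le\tfrac12+o(1).$$

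*(ii) For the second family, uniformly in $0<B\le(1-\eta)\sqrt p/6$,*
$$P\{\text{BAR recovers the pattern for some }\lambda>0\text{ and some }\xi\in[0,n/2]\}\to0.$$

**Remark 2.** Take $\lambda_0=0$. On the first family, a suitable $\lambda$ of order $\log p$ gives the oracle property whenever $B\ge(1+\eta)\sqrt p/2$. If $B\le(1-\eta)\sqrt p/2$, no choice of $\lambda$ does, including one made by cross-validation. Thus, for orthogonal designs and unit contrasts, the last condition of (1.1) can be relaxed to $\limsup\sigma^2p/(nb_n^2)<4$, and 4 cannot be increased. Taking $\lambda_0=\lambda$ shows that the boundary in Theorem 1(i) is also sharp for $\lambda\le p^2$.

**Remark 3.** The two problems in Theorem 2 are statistically easy. Keep the contrasts whose least squares estimates exceed $2\sqrt{\log\max(K,p)}$ standard errors in absolute value, and refit. By a union bound, this gives $\hat{\boldsymbol\beta}^{\rm or}$ with probability tending to one once $B\ge82\sqrt{\log p}$. The start $\xi=0$ therefore already identifies the true pattern, and the iteration loses it.

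**Remark 4.** The condition $\lambda q/B\to0$ is needed for equivalence with the oracle. If the family consists of $q$ copies of one contrast $\mathbf d$, a nonzero fixed point satisfies $z(\mathbf d'\mathbf Y-z)=\lambda q$. It therefore differs from the oracle by at least $\lambda q/|\mathbf d'\mathbf Y|$.

## 4. The least favorable contrasts

We work in canonical form and describe contrasts as linear forms.

### 4.1. Coordinates and the active contrast

Choose $\alpha\in(0,1)$, an integer $m$, and a finite set $\mathcal E$ of unit vectors in $\mathbb R^m$, all depending only on $\eta$, such that

$$\psi\sqrt{\frac{1-\alpha^2}{m+2}}>1-\frac\eta2,\qquad\text{where }\psi=E\max_{\mathbf e\in\mathcal E}\mathbf e'\mathbf Z,\quad\mathbf Z\sim\mathcal N(\mathbf 0,\mathbf I_m). \tag{4.1}$$

This is possible because $E\|\mathbf Z\|/\sqrt m\to1$. Let $\boldsymbol\phi_1,\dots,\boldsymbol\phi_I$ be the normalized differences of distinct members of $\mathcal E$. Give a vector $\mathbf x$ with all $\boldsymbol\phi_l'\mathbf x\neq0$ the label

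$$c(\mathbf x)=\sum_{l=1}^I2^{l-1}\operatorname{sign}(\boldsymbol\phi_l'\mathbf x)\in\mathcal C=\{\pm1,\pm3,\dots,\pm(2^I-1)\}.$$

The label $c$ determines the member $\mathbf e_c$ of $\mathcal E$ that maximizes $\mathbf e'\mathbf x$. For labels that never occur, choose $\mathbf e_c\in\mathcal E$ arbitrarily. Put $L=|\mathcal C|$ and

$$G=\lfloor p^{3/4}\rfloor,\quad N=G\Big\lfloor\frac{p-p^{4/5}}{(m+2)G}\Big\rfloor,\quad T=\lceil\log^2p\rceil,\quad t_k=(k+1)T,\quad S=t_{G+1},$$

$$M=p^{400},\quad\omega=p^{-300},\quad\delta=e^{-p},\quad\mu_k=M^{-2^{t_k}/13},\quad\mu=\mu_0.$$

We name the $p$ coordinates as follows:

- the first coordinate $\theta$;
- *blocks* $\mathbf b_j=(u_j,\mathbf x_j)\in\mathbb R\times\mathbb R^m$ and *switches* $h_j$, for $1\le j\le N$;
- *timers* $\tau_1,\dots,\tau_G$ and *clock coordinates* $w_0,\dots,w_S$;
- the remaining *spare* coordinates, whose number tends to infinity.

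The blocks are divided into $G$ consecutive groups of size $N/G\le p^{1/4}$. We abbreviate $\gamma=\omega^{-T}w_0$. The true parameter has $\theta=B/\alpha$ and all other coordinates zero. The active contrast is

$$z_1=\alpha\theta+\varpi\sum_{j=1}^Nu_j,\qquad\varpi=\sqrt{(1-\alpha^2)/N}.$$

Define unit vectors $\mathbf a_{jc}=(\sqrt{1-v},\ \varsigma_j\sqrt v\,\mathbf e_c)$. For the first family, $v$ is the maximizer in $B^*(p,\lambda_0)$ and all $\varsigma_j=1$. For the second, $v=1/2$, with $\varsigma_j=1$ in the first $\lfloor2G/3\rfloor$ groups and $\varsigma_j=-1$ in the others.

### 4.2. A rational approximation to the sign function

Let $P(s)=C_p\int_0^s(1-x^2/p^8)^{2p^{16}}dx$, normalized by $P(p^4)=1$. Bernoulli's inequality on $[0,p^{-4}]$ gives $C_p\le3p^4$. Hence $|P'(s)|\le3p^4e^{-2p^2}$ for $p^{-3}\le|s|\le p^4$. Let $D=4p^{16}+2$, which exceeds the degree of $P$, and let $\delta_r=re^{-p^2}$. By partial fractions,

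$$R(s)=\frac{P(s)}{\prod_{r=1}^D(1+\delta_rs)}=\sum_{r=1}^D\frac{\rho_r}{1+\delta_rs},\qquad\rho_r=\frac{P(-1/\delta_r)}{\prod_{r'\ne r}(1-r'/r)}.$$

For $|s|\le p^4$, the first denominator is $1+O(p^{36}e^{-p^2})$, and its derivative is $O(p^{32}e^{-p^2})$. Thus, for large $p$,

$$|R(s)-\operatorname{sign}s|+|R'(s)|\le\delta^2\qquad(p^{-3}\le|s|\le p^4). \tag{4.2}$$

Since $P$ is odd and increasing, $1\le|P(-1/\delta_r)|\le\exp\{O(p^{18})\}$. Also $1/D\le|1-r'/r|\le D$. Therefore $|\rho_r|$ and $1/|\rho_r|$ are at most $\exp(p^{19})$.

### 4.3. The null contrasts

Each spare coordinate is a null contrast, listed once. Each of the following contrasts is listed $M$ times.

1. *Clock contrasts:* $w_0-\omega^iw_i$, for $1\le i\le S$.

2. *Switch contrasts:* $h_j-\pi$, where $\pi$ runs over the *targets* of $h_j$. There are $2L$ *near* targets,
$$\mu^{12}(c\gamma\pm\delta\,\mathbf a_{jc}'\mathbf b_j),\qquad c\in\mathcal C,$$
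and $3ID$ *far* targets,
$$\frac{\mu^{10}}\kappa(\gamma+\delta_r\boldsymbol\phi_l'\mathbf x_j)+\Big(1+\frac{2L}{3ID}\Big)\mu^{11}\gamma,\qquad l\le I,\ r\le D.$$
For each $(l,r)$, the coefficient $\kappa$ takes the three values $(2,2,-1)\times2^lL\rho_r/3$.

3. *Timer contrasts:* $\tau_k-\pi$, where the targets $\pi$ are $\pm\mu_k^{10}u_j$ for $j$ in group $k$.

The three values of $\kappa$ sum to $2^lL\rho_r$, and their reciprocals sum to zero. The near targets sum to zero. Hence the targets of a switch have mean $\mu^{11}\gamma$, and those of a timer have mean zero. Before repetition there are $O(p^{17})$ contrasts, so $K\le p^{418}$ for large $p$.

The parts act as follows. At iteration $T+1$, each switch lands at the pair of near targets whose label $c_j$ describes the noise in its block. This pair forces $\mathbf a_{jc_j}'\mathbf b_j$ to zero, and together the blocks displace $z_1$ by nearly $\sqrt{pv(1-v)}$. The clock keeps $\gamma$ large enough for the other pairs to have no effect on the blocks. The timers then remove the displacement, one group at a time. If its sign is opposite to that of the signal, $z_1$ passes slowly through zero and is trapped there.

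## 5. Discussion

For Gaussian errors, we have found the signal strength that BAR needs in the worst case over families of contrasts. The order $\sqrt{p/n}$ in Dai, Chen and Li (2020) is necessary, although a logarithmic penalty suffices for polynomially many contrasts. Their theorem assumes only a finite error variance, a setting that Theorem 1 does not cover.

Any guarantee at the scale $\sqrt{(\log p)/n}$ must therefore restrict the contrasts or alter the procedure or its start. Our examples use extremely small coefficients and exact arithmetic, and we have not optimized the exponent 418. We have not determined which geometric conditions rule out the effect. Nor do we know whether the failure probability can tend to one between $\sqrt p/6$ and $\sqrt p/2$.

## Supplementary Material

### S1. Proof of Lemma 1

For every direction $\mathbf e$ orthogonal to the contrasts with $z_k=0$, the first-order condition is

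$$\mathbf e'(\mathbf Y-\boldsymbol\beta^+)=\lambda\sum_{z_k\ne0}(\mathbf d_k'\mathbf e)\,z_k^+/z_k^2. \tag{S.1}$$

Taking $\mathbf e=\boldsymbol\beta^+$ gives $\|\boldsymbol\beta^+\|\le\|\mathbf Y\|$. Comparing the objective at $\boldsymbol\beta^+$ and at $\mathbf 0$ gives the rest of (a).

For (b), compress $\mathbf I+\lambda\sum_{k>q,\,z_k\ne0}\mathbf d_k\mathbf d_k'/z_k^2$ to the constraint subspace. Let $\mathbf A$ be its inverse there, extended by zero, and apply (S.1). Part (c) follows from $\|\mathbf A\mathbf d-v\mathbf d\|^2=\mathbf d'\mathbf A^2\mathbf d-v^2\le v-v^2$.

Finally, let $\boldsymbol\beta_i\to\boldsymbol\beta$, and let $\mathbf b$ be a limit point of the bounded sequence $\mathbf g(\boldsymbol\beta_i)$. By (a), $\mathbf b$ satisfies the constraints of the problem at $\boldsymbol\beta$. For large $i$, $\mathbf g(\boldsymbol\beta)$ is feasible in the problem at $\boldsymbol\beta_i$. Compare it with $\mathbf g(\boldsymbol\beta_i)$, discard the nonnegative terms for which $\mathbf d_k'\boldsymbol\beta=0$, and pass to the limit. This shows that $\mathbf b$ is optimal at $\boldsymbol\beta$, so $\mathbf b=\mathbf g(\boldsymbol\beta)$. ∎

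### S2. Proof of Theorem 1

Take unit contrasts with $B_k=\mathbf d_k'\boldsymbol\beta_0>0$ for $k\le q$, and put $K'=\max(K,p)$. For a set $\mathcal S$ of null indices, let $\mathbf P_{\mathcal S}$ project onto the vectors of $V^\perp$ that are orthogonal to all null contrasts outside $\mathcal S$. Its rank is at most $|\mathcal S|$. With probability tending to one, (C2) holds and

$$\|\boldsymbol\epsilon\|\le(1+\eta/4)\sqrt p,\qquad\max_{k\le q}|\mathbf d_k'\boldsymbol\epsilon|\le\frac{\eta B}{16},\qquad\|\mathbf P_{\mathcal S}\boldsymbol\epsilon\|\le\sqrt{|\mathcal S|}\Big(1+\frac{\sqrt\lambda}2\Big)\ \text{ for all }\mathcal S.$$

The second bound uses $q=o(B)$. For the third, Gaussian concentration and (C1) bound the failure probability of each of the at most $K'^s$ sets of size $s$ by $K'^{-2s}$. We work on this event.

*Step 1: an invariant region.* In case (i), let $\zeta=\sqrt{\lambda v^*}$ and $\mathfrak R=\{z_1\ge\zeta\}$. The concave function $v\mapsto\sqrt{pv(1-v)}+\zeta+\lambda v/\zeta$ is stationary at $v^*$, so its maximum is $B^*$. By Lemma 1(c), with $v=\mathbf d_1'\mathbf A\mathbf d_1$,

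$$\mathbf d_1'\mathbf A\mathbf Y\ge(1+\eta/2)B^*-(1+\eta/4)\sqrt{pv(1-v)}>\zeta+\lambda v/\zeta. \tag{S.2}$$

Lemma 1(b) now gives $\mathbf g(\mathfrak R)\subset\mathfrak R$. The start lies in $\mathfrak R$ because $B/2\ge\sqrt\lambda\ge\zeta$.

In case (ii), let $\mathfrak R=\{z_k\ge\eta B_k/8,\ k\le q\}$, which contains the start. Lemma 1(c) gives $|\mathbf d_k'\mathbf A\boldsymbol\epsilon|\le(1-\eta/4)B$, so $\eta/4\le\mathbf d_k'\mathbf A\mathbf Y/B_k\le2$. Put $\varrho=\max_{k\le q}|z_k^+|/B_k$. On $\mathfrak R$,

$$\Big\|\lambda\sum_{k\le q}\mathbf d_kz_k^+/z_k^2\Big\|\le\frac{64\lambda q}{\eta^2B}\,\varrho=o(\varrho).$$

Lemma 1(b) first gives $\varrho\le3$, and then $z_k^+\ge\eta B_k/4-o(1)$. Again $\mathbf g(\mathfrak R)\subset\mathfrak R$.

Let $\mathbf f(\boldsymbol\beta)=\lambda\sum_{k\le q}\mathbf d_k/z_k$. On $\mathfrak R$ we have $\|\mathbf f\|\le\sqrt{2\lambda}$ in both cases, and $\|\mathbf f\|=o(1)$ in case (ii).

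*Step 2: fixed points.* This step is a localized form of the support bound for fixed points in Cubadda, Margaritella and Prifti (2026). Let $\boldsymbol\beta\in\mathfrak R$ be a fixed point, $\mathcal S$ its set of nonzero null contrasts, and $\mathbf u$ its projection on $V^\perp$. Then $\mathbf u=\mathbf P_{\mathcal S}\mathbf u$, and (S.1) with $\mathbf e=\mathbf u$ gives

$$\lambda|\mathcal S|=\mathbf u'(\boldsymbol\epsilon-\mathbf f)-\|\mathbf u\|^2\le\tfrac14(\|\mathbf P_{\mathcal S}\boldsymbol\epsilon\|+\|\mathbf f\|)^2.$$

If $\mathcal S\neq\emptyset$, this implies $2\sqrt\lambda\le1+(1/2+\sqrt2)\sqrt\lambda$, which is false for large $p$. Hence $\boldsymbol\beta\in V$ and

$$\boldsymbol\beta=\mathbf P_V\{\mathbf Y-\mathbf f(\boldsymbol\beta)\}. \tag{S.3}$$

This equation has at most one solution in $\mathfrak R$. In case (ii), $\mathbf f$ is a contraction on $\mathfrak R$, with constant at most $64\lambda q/(\eta B)^2$. In case (i), the equation reduces to $z_1+\lambda v/z_1=\mathbf d_1'\mathbf P_V\mathbf Y$, with $v=\mathbf d_1'\mathbf P_V\mathbf d_1$. The left side is convex, and by (S.2) it is below the right side at $\zeta$. There is therefore only one root above $\zeta$.

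*Step 3: convergence.* We use the logarithmic descent function and local quadratic convergence, as in Gorodnitsky and Rao (1997). Let $F(\boldsymbol\beta)=\|\mathbf Y-\boldsymbol\beta\|^2+\lambda\sum_{z_k\ne0}\log z_k^2$. If the same contrasts vanish at $\boldsymbol\beta$ and at $\boldsymbol\beta^+$, then $\log x\le x-1$ and the strong convexity of (2.1) give

$$F(\boldsymbol\beta^+)\le F(\boldsymbol\beta)-\|\boldsymbol\beta^+-\boldsymbol\beta\|^2. \tag{S.4}$$

The set $\Omega\subset\mathfrak R$ of limit points of the iterates is nonempty and compact, and $\mathbf g(\Omega)=\Omega$ by continuity. Choose a maximal set of contrasts that vanish together at some point of $\Omega$. The points of $\Omega$ at which they vanish form a compact set that $\mathbf g$ maps into itself, and no other contrast vanishes on it. By (S.4), a minimizer of $F$ on this set is a fixed point. By Step 2, it lies in $V$.

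Let $\mathbf u$ now be the projection of an iterate on $V^\perp$. Taking $\mathbf e=\mathbf u^+$ in (S.1) gives $\sum_{k>q,\,z_k\neq0}(z_k^+/z_k)^2\le C\|\mathbf u^+\|$. The null contrasts span $V^\perp$ and satisfy $|z_k|\le\|\mathbf u\|$, so $\|\mathbf u^+\|\le C'\|\mathbf u\|^2$. The constants depend on the problem but not on the iteration. Since $\Omega$ meets $V$, it follows that $\mathbf u\to\mathbf 0$ and $\Omega\subset V$.

Thus $F$ is continuous on $\Omega$, and (S.4) holds there. Every maximizer of $F$ on $\Omega$ has a preimage in $\Omega$, so it is a fixed point. By uniqueness of the fixed point, the maximum equals the minimum, and $\Omega$ is a single point $\hat{\boldsymbol\beta}\in V\cap\mathfrak R$. In case (ii), (S.3) gives $\|\hat{\boldsymbol\beta}-\mathbf P_V\mathbf Y\|=o(1)$. ∎

### S3. Proof of Theorem 2

Write $Y(w)$ for the entry of $\mathbf Y$ in coordinate $w$, and similarly for blocks. The start is $\mathbf Y$ multiplied by a number in $[2/3,1]$. We work on the following event, which depends only on $\boldsymbol\epsilon$ and has probability tending to one:

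- every entry of $\boldsymbol\epsilon$ has absolute value in $[p^{-2},\log p]$;
- $|\boldsymbol\phi_l'\mathbf Y(\mathbf x_j)|\ge p^{-2}$ for all $l$ and $j$;
- some spare coordinate has $|Y|\ge2$.

Since $B\le3p$, both $\mathbf Y$ and all iterates have norm at most $p^2$. All estimates below are uniform in $B$, $\lambda$ and $\xi$.

If $\lambda<1$, the spare coordinate with $|Y|\ge2$ follows $z^+=Yz^2/(z^2+\lambda)$, and keeps $|z|\ge|Y|/2$ forever. If $\lambda>p^4$, Lemma 1(a) gives $z_1\to0$. If $z_1$ ever equals zero, it stays zero. The pattern is not recovered in any of these cases, so we assume that $1\le\lambda\le p^4$ and that $z_1$ never vanishes.

Put $\Lambda=\lambda M$. Consider a contrast listed $M$ times, with current value $z$ and derivative $\dot z=\mathbf d'\mathbf e$. By Lemma 1(a), its next value and, if $z\ne0$, its total contribution to (S.1) satisfy

$$|z^+|\le p^{-198}|z|,\qquad|\Lambda\dot zz^+/z^2|\le p^{204}|\dot z/z|. \tag{S.5}$$

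Let $h$ be a switch or a timer whose contrasts are all nonzero. Then (S.1) in the direction of $h$ reads

$$h^+=\frac{Y(h)/\Lambda+\sum_\pi W_\pi\pi^+}{1/\Lambda+\sum_\pi W_\pi},\qquad W_\pi=(h-\pi)^{-2}. \tag{S.6}$$

We write $O^*(x)$ for a quantity bounded by $x\exp(p^C)$, with $C$ an absolute constant. Since $2^T$ exceeds every power of $p$, any $O^*(\mu)$ is eventually smaller than $\delta^2$. We also use $\omega^S=e^{-o(p)}$. *Time $t$* refers to the iterate $\hat{\boldsymbol\beta}^{(t)}$.

**Lemma 2** (Delay). *Let $h$ be a switch, with $k=0$, or the timer $\tau_k$. At each time $t<t_k$, its contrasts have absolute value at least $\mu_k^7/2$. They then contribute $O^*(\mu^3)$ to (S.1) in any direction of norm $O^*(1)$ that leaves $h$ fixed. At time $t_k$, $h$ equals the mean of its targets plus $O^*(\mu_k^{12})$.*

*Proof.* There are $J\le p^{17}$ targets, and their values and coefficients are $O^*(\mu_k^{10})$. If $|h|\ge\mu_k^7$, then $W_\pi=h^{-2}\{1+O^*(\mu_k^3)\}$, and (S.6) gives

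$$h^+=\{1+o(1)\}\frac{Y(h)h^2}{h^2+\Lambda J}+O^*(\mu_k^{10}).$$

In absolute value, the first term is $h^2/M$ times a number in $[p^{-23}/3,\,2\log p]$. Whenever this term is at least $\mu_k^7$, we thus have $p^{-24}\le M|h^+|/h^2\le p$. We claim that

$$\big|\log(M/|h^{(t)}|)-2^t\log M\big|\le(27\cdot2^t-24)\log p\qquad(t<t_k).$$

This holds at $t=0$. We have $2^{t_k-1}\log M=6.5\log(1/\mu_k)$ and $6.5\times27/400<0.44$. Any number that obeys the displayed bound at a time $t<t_k$ is therefore at least $\mu_k^7$. If the claim holds at $t$ and $t+1<t_k$, the first term of $h^+$ obeys the bound at $t+1$. It is then at least $\mu_k^7$, so $h^+$ obeys the bound too. This proves the claim.

The first assertion follows, and the second follows from (S.5). At time $t_k-1$, the claim also gives $|h|\le\mu_k^6$. Then $\sum W_\pi\ge\mu_k^{-12}/2$, and the weights are equal up to factors $1+O^*(\mu_k^3)$. Equation (S.6) gives the last assertion. ∎

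At time $t_k$, the contrasts of $\tau_k$ are therefore at most $2p^2\mu_k^{10}$ in absolute value. Applying (S.5) to each pair $\tau_k\pm\mu_k^{10}u_j$ and subtracting, we obtain

$$|u_j^{(t)}|\le p^{-100}\qquad\text{for }j\text{ in group }k\text{ and }t>t_k. \tag{S.7}$$

**Lemma 3** (Selection). *Suppose that $p^{-3}\le|\gamma^{(T)}|\le2\log p$. Put $\chi=\operatorname{sign}\gamma^{(T)}$, $c_j=c(\chi\mathbf Y(\mathbf x_j))$ and $\mathbf a_j=\mathbf a_{jc_j}$. Then*

$$|\mu^{-12}h_j-c_j\gamma|\le\delta\ \text{ at all times }t\ge T+1,\qquad|\mathbf a_j'\mathbf b_j|\le p^{-100}\ \text{ at all times }t\ge T+2.$$

*Proof.* Only switch contrasts involve $\mathbf x_j$. By Lemma 2, at time $T$ we have $\mathbf x_j=\mathbf Y(\mathbf x_j)+O^*(\mu^3)$ and $h_j=\mu^{11}\gamma+O^*(\mu^{12})$. The numbers $s_l=\boldsymbol\phi_l'\mathbf x_j/\gamma$ therefore satisfy $p^{-3}\le|s_l|\le p^4$ and $\sum_l2^{l-1}\operatorname{sign}s_l=c_j$.

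Up to factors $1+O^*(\mu)$, the near weights in (S.6) equal $\mu^{-22}\gamma^{-2}$, and the far weights equal $\mu^{-20}\kappa^2\gamma^{-2}(1+\delta_rs_l)^{-2}$. The denominator is thus $2L\mu^{-22}\gamma^{-2}\{1+O^*(\mu)\}$. The near targets sum to zero, so they contribute $O^*(\mu^{-9})$ to the numerator. Summing over the three values of $\kappa$ gives

$$\begin{aligned}\mu^{-12}h_j^+&=\sum_l2^{l-1}\sum_r\rho_r\frac{\gamma^++\delta_r\boldsymbol\phi_l'\mathbf x_j^+}{(1+\delta_rs_l)^2}+O^*(\mu)\\&=\sum_l2^{l-1}\big[\gamma^+\{R(s_l)+s_lR'(s_l)\}-\boldsymbol\phi_l'\mathbf x_j^+R'(s_l)\big]+O^*(\mu).\end{aligned}$$

By (4.2) and $|\gamma^+|\le\omega^{-T}p^2=e^{o(p)}$, this is within $\delta$ of $c_j\gamma^+$.

At time $T+1$, the two near contrasts with label $c_j$ are thus at most $2p^2\delta\mu^{12}$ in absolute value. By (S.5), they shrink by a factor of at least $p^{198}$ at each later step. Their half-sum and half-difference give the two claims. ∎

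**Lemma 4** (Clock). *For $1\le t\le S$,*

$$w_0^{(t)}=\{1+o(1)\}\,\omega^t\,Y(w_t)/Q_t,$$

*where $1\le Q_t\le p^{18}$, and $Q_t\le S$ if $t\le T$. In particular, Lemma 3 applies, with $\chi=\operatorname{sign}Y(w_T)$.*

*Proof.* We use induction on $t$. At time $0$, and at any time $t$ at which the formula holds,

$$p^{-21}\le|w_0|/\omega^t\le p. \tag{S.8}$$

Consider the step from a time $t<S$. If $t\ge T$, Lemma 3 is available by the induction hypothesis. Call the following contrasts *open*:

- the clock contrasts with index $i>t$;
- if $t\ge T$, all far contrasts;
- if $t>T$, the near contrasts of each $h_j$ whose label differs from $c_j$.

Let $Q_{t+1}$ be their number before repetition. We have $h_j=O^*(\mu^{11})$ from time $T$ on. Using this and Lemma 3, we can rescale each open switch contrast so that its value is $w_0+O(p^2\delta)$ at both times $t$ and $t+1$. After this rescaling, its coefficient vector on $\mathbf b_j$ has norm at most $\delta$. By (S.8), every open contrast has value $\{1+o(1)\}w_0$ at time $t$.

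The coordinate $w_{t+1}$ occurs only in its own clock contrast. Hence (S.1), (S.5) and (S.8) give

$$|w_{t+1}^+-Y(w_{t+1})|\le2p^{204}\omega p^{21}=2p^{-75}.$$

Next, use (S.1) in the direction with $\dot w_i=\omega^{-i}$ for $0\le i\le t$ and, if $t>T$, with $\dot h_j=\mu^{12}c_j\omega^{-T}$. All other entries are zero, so the norm is at most $2\omega^{-t}$. Every open contrast has derivative $1+o(1)$. We check the remaining contrasts in turn.

- The active, spare and timer contrasts, and the clock contrasts with $i\le t$, have derivative zero.
- If $t<T$, the switch contrasts contribute $O^*(\mu^3)$, by Lemma 2.
- If $t=T$, the near contrasts have value $\{1+o(1)\}\mu^{11}\gamma$ and derivative $O^*(\mu^{12})$, so they contribute $O^*(\mu)$.
- If $t>T$, the near contrasts with label $c_j$ have derivative zero.

Every contrast with nonzero derivative has nonzero value, so the direction is admissible. It follows that

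$$\Lambda\Big|\sum_{\rm open}\dot z\,z^+/z^2\Big|\le3p^2\omega^{-t}.$$

Thus an average of the open values $z^+$, with weights $\{1+o(1)\}/Q_{t+1}$, is at most $4p^2\omega^{-t}w_0^2/M\le4p^{-96}\omega^{t+1}$ in absolute value. The clock contrast with index $t+1$ has $z^+=w_0^+-\omega^{t+1}w_{t+1}^+$. Every other open contrast has $z^+=w_0^++O(p^2\omega^{t+2})$. Therefore

$$w_0^+=\omega^{t+1}\big[\{1+o(1)\}Y(w_{t+1})/Q_{t+1}+O(p^{-75})\big].$$

Since $|Y(w_{t+1})|/Q_{t+1}\ge p^{-20}$, this is the required formula. Earlier times enter only through (S.8) and the hypothesis of Lemma 3, so the $o(1)$ is uniform in $t$. ∎

Let $\mathbf P_j=\mathbf I-\mathbf a_j\mathbf a_j'$. Its first diagonal entry is $v$, and the first entry of $\mathbf P_j\mathbf Y(\mathbf b_j)$ is

$$U_j=vY(u_j)-\chi\varsigma_j\sqrt{v(1-v)}\,\max_{\mathbf e\in\mathcal E}\mathbf e'\{\chi\mathbf Y(\mathbf x_j)\}.$$

For $0\le k\le G$, define

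$$\nu_k=\alpha Y(\theta)+\varpi\sum_{j>kN/G}U_j,\qquad v_k=\alpha^2+(1-\alpha^2)(1-k/G)\,v.$$

**Lemma 5** (Trapping). *If $|\nu_k|\le(2-\eta)\sqrt{\lambda v_k}$ for some $k$, then $z_1^{(t)}\to0$ as $t\to\infty$.*

*Proof.* Consider a step from a time $t$ with $t_k<t<t_{k+1}$. For $j$ in the first $k$ groups, $|u_j^+|\le p^{-100}$ by (S.7).

For any other $j$, use (S.1) in a unit direction within $\mathbf b_j$ that is orthogonal to $\mathbf a_j$. The two near contrasts with label $c_j$ have derivative zero. The other contrasts of $h_j$ are open, and contribute at most $e^{-p+o(p)}$, by (S.5) and (S.8). The timer contrasts contribute $O^*(\mu^3)$, by Lemma 2. Since $|\mathbf a_j'\mathbf b_j^+|\le p^{-100}$, we obtain

$$u_j^+=U_j-\lambda\varpi v\,z_1^+/z_1^2+O(p^{-100}).$$

Also $\theta^+=Y(\theta)-\lambda\alpha z_1^+/z_1^2$. Substituting into the definition of $z_1$ yields

$$z_1^+=\{\nu_k+O(p^{-99})\}\frac{z_1^2}{z_1^2+\lambda v_k}.$$

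We have $z_1^2+\lambda v_k\ge2|z_1|\sqrt{\lambda v_k}$ and $\lambda v_k\ge\alpha^2$, so $|z_1^+|\le(1-\eta/4)|z_1|$. After these $T-1$ steps, $|z_1|\le p^2(1-\eta/4)^{T-1}\le p^{-3}$.

No null contrast involves $\theta$, so $\mathbf d_1'\mathbf A\mathbf d_1\ge\alpha^2$ in Lemma 1(b). At every later step, therefore, $|z_1^+|\le p^2z_1^2/\alpha^2\le|z_1|/2$. ∎

*Completion of the proof.* The increments of $\nu_k$ satisfy

$$|\nu_k-\nu_{k-1}|\le\varpi p^{1/4}\sqrt{m+1}\,\log p=o(1).$$

If the sequence $\nu_0,\dots,\nu_G$ changes sign, then some $|\nu_k|\le\alpha\le\sqrt{\lambda v_k}$, and Lemma 5 applies.

Given $\chi=\operatorname{sign}Y(w_T)$, the $U_j$ are independent, with bounded variances and means $-\chi\varsigma_j\psi\sqrt{v(1-v)}$. By (4.1) and $N\sim p/(m+2)$, for large $p$,

$$\Delta:=\varpi N\psi\sqrt{v(1-v)}\ge(1-\eta/2)\sqrt{pv(1-v)}.$$

The $O(\log p)$ bounds below follow from Chebyshev's inequality. They hold on an event of probability tending to one that does not depend on $B$, $\lambda$ or $\xi$.

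(i) Here $\nu_0=B-\chi\Delta+O(\log p)$. Since $\log p=o(B^*)$ and $v_0\ge v$, for every $\lambda\ge\lambda_0$,

$$\chi\nu_0\le(1-\eta/2)\big\{B^*(p,\lambda_0)-\sqrt{pv(1-v)}\big\}=(2-\eta)\sqrt{\lambda_0v}\le(2-\eta)\sqrt{\lambda v_0}.$$

The sign $\chi$ is symmetric and independent of $\nu_G=\alpha Y(\theta)$, so $\chi\nu_G>0$ with probability $1/2$. On this event, either $\chi\nu_0\ge0$ and Lemma 5 applies with $k=0$, or the sequence changes sign. In both cases $z_1\to0$, and the pattern is not recovered.

(ii) Here $\nu_0=B-\chi\Delta/3+O(\log p)$ and $\nu_{\lfloor2G/3\rfloor}=B+\chi\Delta/3+O(\log p)$. Since $\Delta/3\ge(1-\eta/2)\sqrt p/6$ and $B\le(1-\eta)\sqrt p/6$, these have opposite signs for either value of $\chi$. Lemma 5 applies, and the pattern is not recovered. ∎
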